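\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf A Short Proof of the Optimality Bound for Multi-Agent Submodular Maximization via Maximum Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many coordination problems, each of $N$ networked agents must pick one policy so as to maximize a monotone submodular team utility. Rezazadeh and Kia showed that $T$ steps of continuous greedy with maximum consensus achieve a fraction $1-1/\e-O(1/T)$ of the optimum. We give a short proof that needs no derivatives and no smoothness estimates. An outdated marginal gain exceeds the current one by at most the progress that the other agents have made in the meantime, and this progress telescopes. On a graph of diameter $d$, the argument also lowers the coefficient of $1/T$ from $2N^2d+N^2/2+N$ to $Nd+N/2$. We recover the stated success probability for independent estimates, which the original proof assumes. For estimates that share their samples, we recover the original guarantee except when its stated probability is extremely small.
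\end{abstract}

\section{Introduction}
Sensor placement, coverage and monitoring tasks often require every member of a team to choose one option from a finite list. Such a task takes the form
\begin{equation}\label{eq:problem}
\max\big\{f(\cS)\ \big|\ \cS\subset\cP,\ \ |\cS\cap\cP_i|\le1\ \text{ for } i=1,\dots,N\big\},
\end{equation}
where $\cP$ is the disjoint union of the agents' policy sets $\cP_i$ and the utility $f$ is monotone and submodular.

For this problem, the sequential greedy algorithm attains half of the optimum~\cite{FNW}, and the centralized continuous greedy algorithm attains a fraction $1-1/\e$~\cite{V,CCPV}. Robey et al.~\cite{Robey} distributed the latter by average consensus, using exact gradients of the multilinear extension. Rezazadeh and Kia~\cite{RK} used maximum consensus and sampled gradients. They proved an optimality bound whose error term is quadratic in $N$, and later extended it to larger budgets and bounded curvature~\cite{RK2}. More recently, Du et al.~\cite{Du} used maximum consensus in an online setting, with a bound that involves a smoothness constant of the extension. Rostami and Kia~\cite{RoK} analyzed a server-assisted variant in continuous time with exact gradients.

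In this paper, we give a simpler proof of the main result of~\cite{RK}, its Theorem~5.1. One inequality between values of $f$ accounts for both the step size and the communication delay, and it leaves an error that is linear in $N$. The only outside result we use is Hoeffding's inequality.

One qualification concerns sampling. The proof in~\cite{RK} treats an agent's estimates as independent, while the pseudocode there computes them from one shared batch. We analyze both versions. For independent estimates, we prove the full theorem with a better constant. For a shared batch, we prove it except in a range where, for $N\ge2$, the asserted probability is below $\exp(-2^{98}T)$; see Remark~\ref{rem:shared}.

Sections~\ref{sec:notation} and~\ref{sec:sub} fix notation and recall basic facts. Section~\ref{sec:problem} describes the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:example} illustrates them. The proofs are in Appendix~A, and Appendix~B compares two probability bounds.

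\section{Notation}\label{sec:notation}
The agents $\cA=\{1,\dots,N\}$ are the nodes of a connected undirected graph of diameter $d$, and $\mathcal N_i$ is the set of neighbors of $i$. The sets $\cP_i$ are finite and nonempty, and $n=|\cP|$. Vectors are bold and indexed by $\cP$, and $\mathbf 1_p$ is the unit vector of $p$. Inequalities and maxima of vectors are taken entrywise. We write $a_+=\max\{a,0\}$, and $f^\star$ for the optimal value of~\eqref{eq:problem}.

\section{Submodular Functions}\label{sec:sub}
For $f:2^{\cP}\to\mathbb R_{\ge0}$, define the marginal gain
\[
D_p(\cS)=f(\cS\cup\{p\})-f(\cS\setminus\{p\}),
\]
which does not depend on whether $p\in\cS$. Throughout, $f$ is \emph{normalized} ($f(\emptyset)=0$), \emph{monotone} ($D_p\ge0$) and \emph{submodular} ($D_p(\cS)$ does not increase as $\cS$ grows). In particular, $0\le D_p\le f(\{p\})\le f^\star$. For $\cB\subset\cC$, adding elements one at a time gives the classical inequalities~\cite{NWF}
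\begin{gather}
\sum_{p\in\cC\setminus\cB}D_p(\cC)\ \le\ f(\cC)-f(\cB)\ \le\sum_{p\in\cC\setminus\cB}D_p(\cB),\label{eq:sandwich}\\
f(\cC\cup\cS)-f(\cB\cup\cS)\ \le\ f(\cC)-f(\cB)\qquad\text{if }\cS\cap\cC=\emptyset.\label{eq:common}
\end{gather}

Let $U_p$, $p\in\cP$, be independent and uniform on $(0,1]$. For $\x\in[0,1]^n$, put
\[
\cR_{\x}=\{p\in\cP\mid U_p\le x_p\}.
\]
This set contains each $p$ independently with probability $x_p$, and $\x\le\mathbf y$ implies $\cR_{\x}\subset\cR_{\mathbf y}$. The coupling is standard. The function $\x\mapsto\E f(\cR_{\x})$ is the multilinear extension of $f$.

\begin{thm}[Hoeffding~\cite{H}]\label{thm:hoeffding}
If $w$ is the average of $K$ independent random variables with values in $[0,b]$, then $\mathbb P[\,|w-\E w|>\epsilon b\,]\le2\e^{-2K\epsilon^2}$ for every $\epsilon>0$.
\end{thm}

\section{Problem Statement}\label{sec:problem}
We study Algorithm~2 of~\cite{RK}, written here in vector form. (The information sets used there list the nonzero entries of these vectors.) Each agent $i$ starts from $\x_i(0)=\mathbf 0$ and does the following for $t=0,\dots,T-1$.
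\begin{enumerate}
\item For each $p\in\cP_i$, it computes the average $w^i_p(t)$ of $D_p$ over $K_i$ fresh independent samples of $\cR_{\x_i(t)}$.
\item It picks any $p_i(t)\in\cP_i$ that maximizes $w^i_p(t)$.
\item It updates its vector and merges it with those of its neighbors:
\[
\x_i^-(t+1)=\x_i(t)+\tfrac1T\mathbf 1_{p_i(t)},\qquad
\x_i(t+1)=\max_{j\in\mathcal N_i\cup\{i\}}\x_j^-(t+1).
\]
\end{enumerate}
At the end, each agent independently draws one policy $\bar p_i\in\cP_i$, using the entries of $\x_i(T)$ on $\cP_i$ as probabilities. The output is $\bar{\cP}=\{\bar p_1,\dots,\bar p_N\}$.

Different agents sample independently. We call the sampling \emph{independent} if step~1 uses a separate batch for each $p$, and \emph{shared} if it uses one batch for all $p\in\cP_i$. The goal is a lower bound on $\E f(\bar{\cP})$, the expectation over the final draw, that holds with high probability over the samples.

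\section{A telescoping analysis of the distributed continuous greedy algorithm}\label{sec:main}

\subsection{A short overview of the earlier and the new argument}
An agent chooses its policy on the basis of an outdated vector, and the other agents move at the same time. The proof in~\cite{RK} controls these effects by bounding the Hessian of the multilinear extension and deriving Lipschitz and Taylor estimates. It applies these estimates three times, passes through two auxiliary maximizers, and imports from~\cite{V} a lemma that compares the gradient with the optimum.

We use instead the following consequence of monotonicity. If $\cL\subset\cR$, then $f(\cL\cup\{p\})\le f(\cR\cup\{p\})$, that is,
\begin{equation}\label{eq:key}
D_p(\cL)-D_p(\cR)\le f(\cR\setminus\{p\})-f(\cL\setminus\{p\}).
\end{equation}
Take $\cL$ to be the random set that an agent sees, and $\cR$ to be the team's random set after the step. The right side is then at most the progress of the other agents over the last $d$ steps. We never have to show that it is small in any one step, because its sum over time telescopes.

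To our knowledge, this treatment of the delay is new. The other ingredients are known. The comparison with the optimum, the recursion and the rounding for partition matroids go back to~\cite{V,CCPV}, and our rounding step condenses the one in~\cite[Appendix~B]{RK}. Evaluating gains at the end of a step appears in~\cite{BV}. The discrete analysis in~\cite{CCPV} also works directly with random sets, but it concerns the weights $\E[f(\cR_{\x}\cup\{p\})-f(\cR_{\x})]$ and has no delays.

\subsection{Analysis of the distributed process}
Record all the choices made before time $t$ in the vector
\[
\bar{\x}(t)=\frac1T\sum_{0\le s<t}\ \sum_{i\in\cA}\mathbf 1_{p_i(s)},
\]
so that $\bar{\x}(t)=\mathbf 0$ for $t\le0$. The entries of $\bar{\x}(T)$ on each $\cP_i$ sum to one. The network enters only through the next fact, which is essentially contained in~\cite[Appendix~A]{RK}.

\begin{lem}\label{lem:delay}
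We have $\x_i(t)\le\bar{\x}(t)$, with equality on $\cP_i$. Outside $\cP_i$, we have $\x_i(t)\ge\bar{\x}(t+1-d)$.
\end{lem}

Call a run \emph{$\epsilon$-accurate} if $|w^i_p(t)-\E D_p(\cR_{\x_i(t)})|\le\epsilon f^\star$ for all $i$, $t$ and $p\in\cP_i$.

\begin{prop}\label{prop:main}
Every $\epsilon$-accurate run satisfies
\[
\E f(\bar{\cP})\ \ge\ \Big(1-\frac1\e\Big)\,\frac{1-2N\epsilon}{1+Nd/T}\,f^\star.
\]
\end{prop}

The success probability stated in~\cite{RK} is
\[
\pi=\Big(\prod_{i\in\cA}(1-2\eta_i)^{|\cP_i|}\Big)^T,\qquad\text{where }\eta_i=\e^{-K_i/(8T^2)}.
\]
We take $\eta_i\le\frac12$, which is needed for the factors to be probabilities.

\begin{thm}[Optimality bound]\label{thm:main}
Let $f$ be normalized, monotone and submodular, and let $C=2N^2d+\frac12N^2+N$. Consider the bound
\begin{equation}\label{eq:bound}
\E f(\bar{\cP})\ \ge\ \Big(1-\frac1\e\Big)\Big(1-\frac CT\Big)f^\star.
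\end{equation}
\begin{enumerate}
\item[(a)] With independent sampling, \eqref{eq:bound} holds with probability at least $\pi$, even when $C$ is replaced by the smaller constant $Nd+\frac12N$.
\item[(b)] With shared sampling, \eqref{eq:bound} holds with probability at least
\[
\pi'=\prod_{i\in\cA}\big(1-2|\cP_i|\,\eta_i^{M}\big)_+^T,\qquad\text{where }M=\big((4N-2)d+N+2\big)^2.
\]
\end{enumerate}
\end{thm}

The three results above are proved in Appendix~A.

\begin{rem}[Shared samples]\label{rem:shared}
Appendix~B shows that $\pi'\ge\pi$, unless some agent has more than $2^{M-2}$ policies and $\pi<\exp(-2^{M-2}T)$. Here $M\ge100$ for $N\ge2$, and $M=9$ for $N=1$. In that exceptional range we do not establish the probability $\pi$ for shared samples. Neither does the argument of~\cite{RK}, since it multiplies the probabilities of events that depend on the same batch. The simplified probability $1-2Tn\max_i\eta_i$, stated after the theorem in~\cite{RK} and adopted in~\cite[Theorem~3.3]{RK2}, holds for both kinds of sampling without exception.
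\end{rem}

\section{Numerical Example}\label{sec:example}
For the ring of five agents considered in~\cite{RK}, we have $d=2$ and $C=117.5$, whereas $Nd+\frac12N=12.5$. At $T=100$ the right side of~\eqref{eq:bound} is negative, and the constant of part~(a) raises it above $0.55f^\star$.

The linear dependence on $N$ cannot be removed from Proposition~\ref{prop:main}. Let $N\ge2$ agents on a complete graph each choose one of $N$ sites, and let $f$ count the occupied sites, so that $f^\star=N$. Suppose that $T\le N$, that the estimates are exact, and that ties go to the lowest index. At each step, a site has expected marginal gain $1$ if it has not been chosen before, and less otherwise. All agents therefore choose site $t+1$ at step $t$, and $f(\bar{\cP})\le(T/N)f^\star$. This is within a constant factor of the guarantee $(1-1/\e)\frac{T}{T+N}f^\star$.

\section{Conclusion}
We derived the optimality bound for distributed continuous greedy from elementary inequalities between nested sets. Charging outdated information to the progress of the team removes the smoothness estimates from the proof. It also shows that the number of steps needed for a fixed accuracy is $O(Nd)$, in place of $O(N^2d)$.

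\section*{Appendix A: Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
The first claim follows by induction on $t$, since only agent $j$ adds to entries in $\cP_j$, and taking maxima only copies existing values. In particular, $\x_j^-(s)=\bar{\x}(s)$ on $\cP_j$ for $s\ge1$. These values reach the neighbors of $j$ at time $s$ and travel one more edge in each later step. Entries never decrease, so every other agent holds at least these values from time $s+d-1$ on.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume $2N\epsilon\le1$. Fix the run, so that only the thresholds $U_p$ and the final draws are random, independently of each other. Put $\cR_t=\cR_{\bar{\x}(t)}$ and $F_t=\E f(\cR_t)$. Within step $t$, write $p_i=p_i(t)$ and $\cL_i=\cR_{\x_i(t)}$.

\medskip\noindent\emph{The delay.}
By Lemma~\ref{lem:delay},
\[
\cR_{t+1-d}\setminus\cP_i\ \subset\ \cL_i\ \subset\ \cR_t\ \subset\ \cR_{t+1},
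\]
and $\cL_i$ and $\cR_{t+1}$ contain the same elements of $\cP_i\setminus\{p_i\}$. Apply~\eqref{eq:key}, delete these common elements using~\eqref{eq:common}, and then use monotonicity:
\begin{align}
D_{p_i}(\cL_i)-D_{p_i}(\cR_{t+1})
&\le f(\cR_{t+1}\setminus\cP_i)-f(\cL_i\setminus\cP_i)\nonumber\\
&\le f(\cR_{t+1}\setminus\cP_i)-f(\cR_{t+1-d}\setminus\cP_i).\label{eq:stale}
\end{align}
Let $\delta_t\ge0$ be the expectation of the last expression, summed over $i$. For each $i$, the sum of that expression over $t=0,\dots,T-1$ telescopes to $\sum_{T-d<s\le T}f(\cR_s\setminus\cP_i)\le d\,f(\cR_T)$. Hence $\sum_t\delta_t\le Nd\,F_T$.

\medskip\noindent\emph{The ascent.}
By monotonicity, there is an optimal set $\{o_1,\dots,o_N\}$ with $o_i\in\cP_i$. We have
\begin{align*}
f^\star-F_t
&\le\sum_i\E D_{o_i}(\cR_t)\le\sum_i\E D_{o_i}(\cL_i)
&&\text{by \eqref{eq:sandwich} and }\cL_i\subset\cR_t,\\
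&\le\sum_i\E D_{p_i}(\cL_i)+2N\epsilon f^\star
&&\text{as }w^i_{o_i}(t)\le w^i_{p_i}(t),\\
&\le\sum_i\E D_{p_i}(\cR_{t+1})+\delta_t+2N\epsilon f^\star
&&\text{by \eqref{eq:stale}},\\
&\le T(F_{t+1}-F_t)+\delta_t+2N\epsilon f^\star
&&\text{by \eqref{eq:sandwich}}.
\end{align*}
The first line applies~\eqref{eq:sandwich} to $\cR_t\subset\cR_t\cup\{o_1,\dots,o_N\}$, where the larger set has value at least $f^\star$. The last line applies it to $\cR_t\subset\cR_{t+1}$. There, the event $p_i\in\cR_{t+1}\setminus\cR_t$ has probability $1/T$ and depends only on $U_{p_i}$, so it is independent of $D_{p_i}(\cR_{t+1})$.

Thus the gap $g_t=(1-2N\epsilon)f^\star-F_t$ obeys $g_{t+1}\le(1-\frac1T)g_t+\delta_t/T$. Since $F_0=0$ and $g_0\ge0$,
\[
g_0-F_T=g_T\le\frac{g_0}{\e}+\frac{Nd}{T}F_T.
\]
This is the claimed bound with $F_T$ in place of $\E f(\bar{\cP})$.

\medskip\noindent\emph{The rounding.}
Turn $\cR_T$ into $\bar{\cP}$ by replacing $\cR_T\cap\cP_i$ with $\{\bar p_i\}$ for $i=1,\dots,N$ in turn. At turn $i$, condition on the part $\cB$ of the current set outside $\cP_i$, which is independent of both $\cR_T\cap\cP_i$ and $\bar p_i$. By~\eqref{eq:sandwich},
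\[
\E f\big(\cB\cup(\cR_T\cap\cP_i)\big)\le f(\cB)+\sum_{p\in\cP_i}\bar x_p(T)\,D_p(\cB)=\E f(\cB\cup\{\bar p_i\}).
\]
No replacement lowers the expected value, so $F_T\le\E f(\bar{\cP})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon=\lambda/(4T)$ with $\lambda>0$. Since $\frac{1-a}{1+b}\ge1-a-b$ for $a,b\ge0$, Proposition~\ref{prop:main} shows that an $\epsilon$-accurate run satisfies~\eqref{eq:bound} with $Nd+\frac12N\lambda$ in place of $C$. Given the earlier steps, Theorem~\ref{thm:hoeffding} shows that each estimate of agent $i$ errs by more than $\epsilon f^\star$ with probability at most $2\eta_i^{\lambda^2}$.

For (a), take $\lambda=1$ and multiply the conditional success probabilities over policies, agents and steps. For (b), take $\lambda=\sqrt M$, for which $Nd+\frac12N\lambda=C$. Use a union bound over each $\cP_i$, and then multiply over agents and steps.
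\end{proof}

\section*{Appendix B: Auxiliary Calculation}
We verify the comparisons in Remark~\ref{rem:shared}. The inequality $\prod_k(1-z_k)_+\ge1-\sum_kz_k$ for $z_k\ge0$ shows that both $\pi$ and $\pi'$ are at least $1-2Tn\max_i\eta_i$.

Next, put $a_i=2|\cP_i|\eta_i^M$, and recall that $\eta_i\le\frac12$. If $a_i\le\frac12$, then
\[
1-a_i\ \ge\ \e^{-2a_i}\ \ge\ \e^{-2|\cP_i|\eta_i}\ \ge\ (1-2\eta_i)^{|\cP_i|}.
\]
So $\pi'\ge\pi$ unless $a_i>\frac12$ for some $i$. For such an $i$ we have $|\cP_i|\ge2|\cP_i|\eta_i=a_i\eta_i^{1-M}>2^{M-2}$, and therefore $\pi\le\e^{-2|\cP_i|\eta_iT}<\exp(-2^{M-2}T)$.

\end{document}
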